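# The round complexity of linear speedup in distributed TD-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many communication rounds distributed temporal-difference (TD) learning needs in order to profit from cooperation. We consider $N$ agents that draw independent transitions from one Markov chain and estimate the linear TD solution to accuracy $\varepsilon$. Let $\kappa$ bound the condition number of the TD matrix. For high dimension and long horizon, we prove that the best factor by which $R$ rounds can reduce the sample size per agent is
$$N^{\Theta(\min\{1,\;R/(\kappa\log(1/\varepsilon))\})}.$$
In particular, linear speedup takes $\Theta(\kappa\log(1/\varepsilon))$ rounds. The lower bound holds on every network and for every protocol with a bounded message length, whatever its local computations and encodings. A local extragradient TD method attains the trade-off.

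## 1 Introduction

TD-learning (Sutton, 1988) is the standard method for policy evaluation, and its distributed variants are by now well studied. Finite-time bounds are known for consensus-based methods (Doan et al., 2019) and for the primal-dual method of Lim and Lee (2023). These algorithms exchange parameters after every sample. Their analyses do not tell us how much of that communication is needed.

The question is sharpest when the agents collect independent data from a common environment. Pooling the data then divides the sample size per agent by $N$, which is called linear speedup. One final averaging step achieves this if every agent already has enough samples to run TD to convergence alone (Liu and Olshevsky, 2023). That burn-in does not decrease with $N$, so it dominates in a large network. Can a better protocol share the burn-in among the agents in a few rounds? We show that it cannot, and we quantify what each round buys. Our contributions are the following:

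1. **A lower bound for all protocols.** With $R<T_1=\Theta(\kappa\log(1/\varepsilon))$ rounds, the speedup is at most about $N^{1/\lceil T_1/R\rceil}\le\sqrt N$. This holds although all agents have identically distributed data and the features are nearly isotropic (Theorem 5).
2. **A matching algorithm.** It has speedup about $N^{1/\lceil T_2/R\rceil}$, where $T_2=O(T_1)$ (Theorem 6 and Corollary 7).
3. **A method for proving round lower bounds with correlated inputs.** It controls the score of an arbitrary transcript through a sequence of noisy sketches (Section 3).

**Related Works.** Speedup guarantees for particular TD algorithms appear in Khodadadian et al. (2022), Liu and Olshevsky (2023), and Mangold et al. (2024). The closest lower bound in reinforcement learning is due to Salgia and Chi (2024); see also Chen et al. (2026). It concerns tabular Q-learning algorithms that alternate local updates with averaging. Woodworth et al. (2021) treat stochastic optimization with a common distribution, where the data are accessible only through a gradient oracle.

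Arjevani and Shamir (2015) prove round lower bounds under a span assumption, and an assumption-free bound for one round. They ask for assumption-free bounds with several rounds, and they note that their constructions do not cover randomly partitioned data. Recent bounds for saddle-point problems retain a span assumption (Luo et al., 2026). Bounds for general protocols in optimization and estimation mainly count bits (Tsitsiklis and Luo, 1987; Braverman et al., 2016; Korhonen and Alistarh, 2021; Ghadiri et al., 2024).

Our proof borrows several ideas. The hard problem is a linear analogue of pointer chasing (Nisan and Wigderson, 1993). Barnes et al. (2020) bound the Fisher information of a transcript by its length. Conditioning a random matrix on adaptive queries is standard in oracle lower bounds (Simchowitz et al., 2018). We also use the entropy formula of Föllmer (1985) and integration by parts on the unitary group (Collins et al., 2009). To our knowledge, the sketching construction in Lemma 2 is new.

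## 2 Preliminaries

### 2.1 Markov decision process

A fixed policy turns a Markov decision process into a Markov chain with rewards. We assume that the chain is finite and ergodic. A sample is a triple $(s,s',r)$, where $s$ has the stationary distribution, $s'$ is its successor, and $r$ is the reward. For a discount factor $\gamma\in(0,1)$ and a known feature map $\phi$ with values in $\mathbb R^q$, put
$$\Sigma=\mathbb E[\phi(s)\phi(s)^\top],\qquad A=\mathbb E[\phi(s)(\phi(s)-\gamma\phi(s'))^\top],\qquad b=\mathbb E[r\phi(s)].$$
The TD solution is $\theta_c=A^{-1}b$.

**Assumption 1.** We have $\|\phi\|\le1$, $|r|\le1$, $\Sigma\succeq wI$, and $\|A\|\le\kappa(1-\gamma)w$.

Stationarity and the Cauchy–Schwarz inequality give, for every $v$,
$$v^\top Av\ge(1-\gamma)v^\top\Sigma v,\qquad \mathbb E\big[(v^\top(\phi(s)-\gamma\phi(s')))^2\big]\le2v^\top Av.\tag{1}$$
Hence $\kappa$ bounds the condition number of $A$. Since $\theta_c^\top b\le(\theta_c^\top\Sigma\theta_c)^{1/2}$, we also have
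$$\|\theta_c\|\le B:=\frac1{(1-\gamma)\sqrt w}.$$

### 2.2 Multi-agent protocols

Each of $N$ agents holds $n$ samples, and all $Nn$ samples are i.i.d. This differs from Lim and Lee (2023), whose agents observe the same transition and therefore have no additional transitions to pool.

In each of $R$ rounds, the agents simultaneously write $kq$ bits each on a public board, where $k$ is a positive integer. A message is any measurable function of the agent's samples, the earlier board, and shared or private randomness. The output $\hat\theta$ is computed from the final board. An output that uses one agent's private data can be rounded and published in one extra round.

A protocol is **$\varepsilon$-accurate** if
$$\mathbb P\big(\|\hat\theta-\theta_c\|\le\varepsilon B\big)\ge2/3$$
for every instance satisfying Assumption 1 with the given parameters $(q,\gamma,w,\kappa)$.

The board can simulate any network in which an agent sends at most $kq$ bits per round. Our lower bound therefore covers undirected, directed, and time-varying graphs.

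## 3 Analysis of distributed power iteration

We first study a Gaussian problem to which TD-learning will be reduced. Let $W$ be a Haar-distributed $d\times d$ unitary matrix, and let $e$ be the first coordinate vector. Agent $i$ observes
$$Y_i=G+Z_i,\qquad G=\sqrt{\rho d}\,W,\tag{2}$$
where the $Z_i$ are independent standard Gaussian matrices. The agents exchange $kd$-bit messages for $R$ rounds and try to approximate $W^Te$.

Our main object is the *score* of the messages, that is, the gradient of their log-likelihood with respect to $G$. The score is large only in a few directions, but these directions may depend on $W$. We expose them by adding a noisy sketch of the agents' scores to the transcript. The sketch has a score of its own, which we sketch in turn. Each sketch carries less information than the preceding one, so the process can be stopped after $L$ levels. The sketches are used only in the analysis.

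**Lemma 2.** *Fix a deterministic protocol and an integer $L\ge1$. Let $J=NRk$ and $\alpha=J^{-1/(L+1)}/(8L)$, and suppose that $NJ\le d$. There is a sequence of random batches*
$$O_1^L,\dots,O_1^0,\quad O_2^L,\dots,O_2^0,\quad\dots,\quad O_R^L,\dots,O_R^0$$
*with the following properties.*

1. *The batch $O_j^0$ consists of the messages of round $j$. For $\ell\ge1$, the batch $O_j^\ell$ consists of $N$ matrices of size $d\times J$. The span of their columns is denoted by $\mathcal K_j^\ell$.*
2. *The density of $O_j^\ell$, given $W$ and the earlier batches, is a smooth positive function of $G$. Its score is denoted by $\Gamma_j^\ell$.*
3. *If $Q_j^\ell$ projects onto the orthogonal complement of all spans preceding $O_j^\ell$, then*
$$\mathbb E\|Q_j^\ell\Gamma_j^\ell Q_j^\ell\|^2\le Cd\log^2(d)/\alpha.$$

The proof is given in Appendix C.1. We next condition on the action of $W$ on these spans. Start from the projection $P=0$. A *forward query* of $\mathcal K$ adds $\mathcal K$ to the range of $P$, and a *backward query* adds $W^*\mathcal K$. The next lemma says that the unqueried part of $W$ remains unpredictable.

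**Lemma 3.** *Let $O$ be an initial segment of the sequence in Lemma 2. Let $P$ result from queries of spans in $O$, including both queries of every span that precedes the last batch. Let $M$ be an orthogonal projection determined by $(O,P,WP)$. If $P$ and $M$ have rank at most $K\le d/2$, then, for $T\ge1$ and $0\le t\le T$,*
$$\|MWP^\perp W^te\|_{L^2}\le C\Big(RL\log(d)\sqrt{\rho/\alpha}+\sqrt{T(K+T)/d}\Big).$$

The proof is given in Appendix C.2. It follows that each span advances the computation by at most one power of $W$, and each round by at most $L$ powers.

**Theorem 4.** *Let $1\le R<T$. For every protocol in model (2) whose output $z$ satisfies $\|z\|\le1$,*
$$\mathbb E|z^*W^Te|^2\le CT^5\Big(\rho\,(Nk)^{1/\lceil T/R\rceil}\log^2d+\frac{N^2k}{d}\Big).$$

The proof is given in Appendix C.3. Errors add across rounds without being amplified, which keeps the required dimension polynomial in $T$.

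## 4 Distributed TD-learning

Throughout this section, let
$$T_1=\Big\lfloor\frac{\kappa\log(1/\varepsilon)}{96}\Big\rfloor,\qquad T_2=2\big\lceil8\kappa\log(4/\varepsilon)\big\rceil.$$

### 4.1 Lower bound

**Theorem 5.** *There are absolute constants $c,C>0$ such that the following holds. Let $100\le\kappa\le1/(1-\gamma)$ and $\varepsilon\le\kappa^{-2}$. Let $q\ge CN^2kT_1^5/\varepsilon^2$ be a multiple of four, and let $w=1/(2q)$. Every $\varepsilon$-accurate protocol with $1\le R<T_1$ rounds satisfies*
$$n+q\ \ge\ \frac{c\,\varepsilon^2}{\kappa^2T_1^5\log^2q}\cdot\frac{(Nk)^{-1/\lceil T_1/R\rceil}}{(1-\gamma)w}.$$

The proof is given in Appendix D.1. The hard chain rotates the features by a small angle and adds noise. Its samples can be simulated from (2), and its TD solution has a noticeable component along $W^{T_1}e$. For fixed $N$, $\kappa$, and $\varepsilon$, the hypothesis admits messages of order $q^2$ bits.

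### 4.2 Upper bound

For a minibatch of $m$ fresh samples, let $\hat g(\theta)$ be the average of
$$\phi(s)\big((\phi(s)-\gamma\phi(s'))^\top\theta-r\big).$$
Algorithm 1 runs the extragradient method of Korpelevich (1976) locally and averages periodically.

> **Algorithm 1: Local extragradient TD**
>
> Set $\eta=1/(2\kappa(1-\gamma)w)$, $L=\lceil T_2/R\rceil$, and $\theta^i=\psi^i=0$.
>
> For $t=1,\dots,T_2$, each agent $i$ takes a fresh minibatch and does the following.
>
> 1. If $t$ is odd, set $\psi^i\leftarrow\theta^i-\eta\hat g(\theta^i)$.
> 2. If $t$ is even, set $\theta^i\leftarrow\theta^i-\eta\hat g(\psi^i)$.
> 3. If $L$ divides $t$ or $t=T_2$, publish an unbiased rounding of $(\theta^i,\psi^i)$ and replace this pair by the average of the published pairs.
>
> Output the common value of $\theta^i$.

**Theorem 6.** *Let $\kappa\ge1$, $\varepsilon\le1/2$, and $k\ge C\log(Nq\kappa/\varepsilon)$. For every $R\ge1$, Algorithm 1 is $\varepsilon$-accurate with*
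$$n\le T_2+\frac{CT_2^3}{\varepsilon^2}\cdot\frac{N^{-1/\lceil T_2/R\rceil}}{(1-\gamma)w}.$$

The proof and the parameter choices are given in Appendix D.2. Local iterates may have very large variance, but they are unbiased, so averaging controls them. On a connected undirected graph of diameter $D$, each average takes $O(D)$ rounds along a shortest-path tree.

The two theorems determine the speedup exponent up to an absolute constant factor.

**Corollary 7.** *Fix $\kappa\ge100$, $\varepsilon\le\kappa^{-2}/2$, and $R\ge1$. Let $N\to\infty$ with $q=4N^3$, $w=1/(2q)$, $1-\gamma=N^{-2}$, and $k=\lceil\log^2N\rceil$. Let $n_0$ be the least sample size for an $\varepsilon$-accurate centralized estimator, and let $n_R$ be the least sample size per agent for an $\varepsilon$-accurate $R$-round protocol. Then*
$$N^{1/\lceil T_2/R\rceil-o(1)}\ \le\ \frac{n_0}{n_R}\ \le\ N^{1/\lceil T_1/R\rceil+o(1)}.$$

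The proof is given in Appendix D.3. Thus $T_2$ rounds give speedup $N^{1-o(1)}$, whereas fewer than $T_1$ rounds give at most $N^{1/2+o(1)}$.

The required number of rounds can also be polynomial in the horizon $H=1/(1-\gamma)$. For large even $H$, take $\kappa=H^{1/12}$, $\varepsilon=\kappa^{-2}$, $N=H^2$, $k=H$, and $n=q=H^7$, with $w=1/(2q)$. Theorem 6 shows that this much data suffices, and Theorem 5 forces $R\ge T_1/36=\Omega(H^{1/12})$. We have not optimized this exponent.

| Lower bound | Agents' data | Restriction on local computation | Rounds covered |
|---|---|---|---|
| Arjevani and Shamir (2015), Theorem 1 | Different objectives | Span condition | Many |
| Arjevani and Shamir (2015), Theorem 3 | Different objectives | None | One |
| Woodworth et al. (2021) | Common distribution | Gradient oracle | Many |
| Salgia and Chi (2024) | Common MDP | Q-learning with averaging | Many |
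| Theorem 5 | Common chain | None | Many |

*Table 1: Scope of existing round lower bounds.*

## 5 Conclusion

We have determined, up to a constant factor in the exponent, how the speedup of distributed TD-learning depends on the number of rounds. No choice of local computation or encoding improves the order of this trade-off.

The result has limits. It uses i.i.d. transitions, a dimension polynomially larger than $N$, and a long horizon. The sample bounds also differ by factors polynomial in $\kappa/\varepsilon$ and $\log q$. The sharp dependence on the horizon and the case of one Markovian trajectory per agent are not settled here.

## References

- Y. Arjevani and O. Shamir (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- L. Barnes, Y. Han, and A. Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
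- M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei, and Y. Yan (2026). Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903.
- B. Collins, A. Guionnet, and E. Maurel-Segala (2009). Asymptotics of unitary and orthogonal matrix integrals. *Adv. Math.*
- P. Diaconis and S. Evans (2001). Linear functionals of eigenvalues of random matrices. *Trans. AMS*.
- T. Doan, S. Maguluri, and J. Romberg (2019). Finite-time analysis of distributed TD(0) with linear function approximation on multi-agent reinforcement learning. *ICML*.
- H. Föllmer (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*.
- M. Ghadiri et al. (2024). Improving the bit complexity of communication for distributed convex optimization. *STOC*.
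- S. Khodadadian, P. Sharma, G. Joshi, and S. Maguluri (2022). Federated reinforcement learning: Linear speedup under Markovian sampling. *ICML*.
- J. Korhonen and D. Alistarh (2021). Towards tight communication lower bounds for distributed optimisation. *NeurIPS*.
- G. Korpelevich (1976). The extragradient method for finding saddle points and other problems. *Matecon*.
- J. Lehec (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*
- H.-D. Lim and D. Lee (2023). A primal-dual perspective for distributed TD-learning. arXiv:2310.00638.
- R. Liu and A. Olshevsky (2023). Distributed TD(0) with almost no communication. *IEEE Control Syst. Lett.*
- R. Luo, A. Rodomanov, and S. Stich (2026). Efficient gradient methods for distributed saddle problems. arXiv:2605.18604.
- P. Mangold et al. (2024). SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning. *NeurIPS*.
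- N. Nisan and A. Wigderson (1993). Rounds in communication complexity revisited. *SIAM J. Comput.*
- S. Salgia and Y. Chi (2024). The sample-communication complexity trade-off in federated Q-learning. *NeurIPS*.
- M. Simchowitz, A. El Alaoui, and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- R. Sutton (1988). Learning to predict by the methods of temporal differences. *Machine Learning*.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- J. Tropp (2016). The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- B. Woodworth, B. Bullins, O. Shamir, and N. Srebro (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*.

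## Appendix A: Notations

The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural, and $d\ge2$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_{L^2}=(\mathbb E\|x\|^2)^{1/2}$. Also, $P^\perp=I-P$ and $\lambda^+(X)=\max\{\lambda_{\max}(X),0\}$.

Gradients on complex matrices refer to the real inner product $\operatorname{Re}\operatorname{tr}(X^*Y)$. A standard Gaussian matrix has independent $N(0,1)$ real and imaginary parts in all entries. Finally, put
$$S(X)=XX^*+X^*X.$$
This map satisfies $S(X+Y)\preceq2S(X)+2S(Y)$ and $\mathbb ES(X)=S(\mathbb EX)+\mathbb ES(X-\mathbb EX)$.

## Appendix B: Technical lemmas

**Lemma 8** (Föllmer, 1985; see Lehec, 2013). *Reweight a Brownian motion $Y$ on $[0,\tau]$, started at $G$, by a bounded function $f(Y(\tau))\ge0$ of positive mean. Let $\Psi(t,y)=\mathbb Ef(y+\sqrt{\tau-t}\,Z)$ with $Z$ standard Gaussian, and define the drift $u(t)=\nabla\log\Psi(t,Y(t))$ for $t<\tau$. Under the reweighted law:*

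1. *$Y$ is Markov, with transition kernels that do not depend on $G$.*
2. *$u$ is a martingale, and $u(t)=\mathbb E[Y(\tau)-Y(t)\mid Y(t)]/(\tau-t)$.*
3. *The relative entropy of $Y(\tau)$ with respect to $N(G,\tau I)$ equals $\frac12\int_0^\tau\mathbb E\|u(t)\|_F^2\,dt$.*

**Lemma 9.**

1. *A standard Gaussian $d\times n$ matrix satisfies $\mathbb Ee^{c\|Z\|^2}\le e^{C(d+n)}$.*
2. *Independent centered $d\times d$ matrices $X_i$ satisfy*
$$\mathbb E\Big\|\sum_iX_i\Big\|^2\le C\log d\,\Big\|\sum_i\mathbb ES(X_i)\Big\|+C\log^2d\ \mathbb E\max_i\|X_i\|^2.$$
3. *Let $X_i\succeq0$ be independent, and let $V=\sum_i\mathbb EX_i$. Both $\mathbb E\lambda^+(V-2\sum_iX_i)$ and $\mathbb E\lambda^+(\sum_iX_i-2V)$ are at most $C\log d\ \mathbb E\max_i\|X_i\|$.*

*Proof.* Item 1 follows from Vershynin (2018, Theorem 4.4.5), and item 2 from Tropp (2016, Theorem I).

For item 3, take independent copies $X_i'$ and independent random signs $\sigma_i$. By Jensen's inequality, both quantities are at most $\mathbb E\lambda^+(\sum_i(X_i'-2X_i))$. Write
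$$X_i'-2X_i=\tfrac32(X_i'-X_i)-\tfrac12(X_i'+X_i).$$
Swapping each pair at random gives the bound $2\mathbb E\lambda^+(\sum_i(\frac32\sigma_i-\frac12)X_i)$.

Condition on the $X_i$ and put $a=4/(9\max_i\|X_i\|)$. By Tropp (2012, Lemmas 3.4 and 4.3),
$$\mathbb E_\sigma\operatorname{tr}\exp\Big(a\sum_i(\tfrac32\sigma_i-\tfrac12)X_i\Big)\le\operatorname{tr}\exp\Big(\sum_i(\tfrac98a^2X_i^2-\tfrac a2X_i)\Big)\le d.$$
The conditional expectation of $\lambda^+$ is therefore at most $\log(d+1)/a$. ∎

**Lemma 10.** *Let $W$ be Haar distributed.*

1. *For $j\ne0$, we have $\mathbb E|\operatorname{tr}W^j|^2=\min\{|j|,d\}$ and $\mathbb E|e^*W^je|^2\le2/d$.*
2. *Let $P$ result from queries of fixed subspaces. Given $(P,WP)$, the law of $W$ is invariant under right multiplication by unitaries that act as the identity on $\operatorname{ran}P$.*

*Proof.* The trace formula is due to Diaconis and Evans (2001). Invariance under conjugation gives
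$$\mathbb E|e^*W^je|^2=\frac{\mathbb E|\operatorname{tr}W^j|^2+d}{d(d+1)}.$$

For item 2, each query reveals the restriction of $W$ or $W^*$ to a subspace. Conditioning a uniform element of a coset on such a restriction gives a uniform element of a smaller coset. By induction, $W$ is uniform among the unitaries with the same answers. These are exactly the $W'$ with $W'P=WP$. ∎

## Appendix C: Proofs for Section 3

### C.1 Proof of Lemma 2

**Step 1: Brownian representation.** Write $Y_i=Y_i(1)$, where the $Y_i(t)-G$ are independent standard Brownian motions. Let $\Pi_j$ be the board after round $j$, and let $\mathcal G_j=\sigma(W,\Pi_j)$.

Let $D_{ij}$ be the set of inputs on which agent $i$ would have written its first $j$ messages, given the earlier contents of the board. This set is determined by $\Pi_{j-1}$ and the agent's $j$-th message $m_{ij}$. A given board occurs exactly when $Y_i(1)\in D_{ij}$ for all $i$. Thus, given $\mathcal G_j$, the paths are independent, and path $i$ is a Brownian motion reweighted by the indicator of $D_{ij}$. Let $h_{ij}$ and $u_{ij}$ be the corresponding function $\Psi$ and drift in Lemma 8, with $u_{i0}=0$.

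The conditional probability of $m_{ij}$ given $\mathcal G_{j-1}$ is $h_{ij}(0,G)/h_{i,j-1}(0,G)$. Summing conditional entropies gives $\mathbb E[-\log h_{ij}(0,G)]\le Rkd$. The quantity $-\log h_{ij}(0,G)$ is the relative entropy in Lemma 8, and $\mathbb E\|u_{ij}(t)\|_F^2$ is nondecreasing in $t$. Therefore
$$\mathbb E\|u_{ij}(1/2)\|_F^2\le4Rkd.\tag{3}$$

**Step 2: Scores of observations.** Fix $i,j$, and abbreviate $\mathcal G=\mathcal G_{j-1}$, $Y=Y_i$, $h=h_{i,j-1}$, and $u=u_{i,j-1}$. Call $o$ a *$\tau$-observation* if its law, given $\mathcal G$ and the path up to time $\tau$, has a bounded density $p(o\mid Y(\tau))$. The function $p$ may depend on $\Pi_{j-1}$, but not on $W$.

Given $(\mathcal G,o)$, the path on $[0,\tau]$ is reweighted by $h(\tau,\cdot)p(o\mid\cdot)$. Let $\Psi_o$ and $u^o$ be the associated function and drift. The density of $o$ given $\mathcal G$ is $\Psi_o(0,G)/h(0,G)$. It is smooth and positive in $G$, and its score is $\Gamma^o=u^o(0)-u(0)$.

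Both $u^o(t)$ and $u(t)$ are conditional expectations of $(Y(\tau)-Y(t))/(\tau-t)$. In particular, $u(t)=\mathbb E[u^o(t)\mid\mathcal G,Y(t)]$. Together with the martingale property, this gives
$$\mathbb E[\Gamma^o\mid\mathcal G]=0,\qquad\mathbb E[S(\Gamma^o)\mid\mathcal G]\preceq\mathbb E[S(u^o(t))\mid\mathcal G]\quad(0\le t<\tau).\tag{4}$$
Subtracting the entropy formulas for $u^o$ and $u$, and using the same orthogonality, we obtain
$$\int_0^\tau\mathbb E\|u^o(t)-u(t)\|_F^2\,dt=2I(o;Y(\tau)\mid\mathcal G).\tag{5}$$

**Step 3: Sketches.** For a matrix $H$, let the columns of $\hat H\in\mathbb C^{d\times J}$ be the top $J$ eigenvectors of $S(H)$, scaled by the square roots of their eigenvalues. Then
$$\|\hat H\|_F^2\le2\|H\|_F^2,\qquad S(H)\preceq\hat H\hat H^*+\frac{2\|H\|_F^2}{J}I.\tag{6}$$

The message $o^0=m_{ij}$ is a $1$-observation. Set $t_1=1/2$ and $H^0=u^{o^0}(t_1)=u_{ij}(1/2)$. For $\ell=1,\dots,L$, define
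$$o^\ell=\sqrt\alpha\,\hat H^{\ell-1}+\Xi^\ell,\qquad H^\ell=u^{o^\ell}(t_{\ell+1})-u(t_{\ell+1}),$$
where $\Xi^\ell$ is a fresh standard Gaussian matrix and $t_{\ell+1}<t_\ell$ is chosen below.

The matrix $H^{\ell-1}$ is a function of $(\Pi_{j-1},Y(t_\ell),o^{\ell-1})$. By Lemma 8(1) and induction, $o^\ell$ is a $t_\ell$-observation. Data processing and comparison with pure Gaussian noise give
$$I(o^\ell;Y(t_\ell)\mid\mathcal G)\le\frac\alpha2\mathbb E\|\hat H^{\ell-1}\|_F^2\le\alpha\,\mathbb E\|H^{\ell-1}\|_F^2.$$
By (5), there is a deterministic time $t_{\ell+1}\in[t_\ell-\frac1{2L},\,t_\ell-\frac1{4L}]$ for which
$$\mathbb E\|H^\ell\|_F^2\le8L\alpha\,\mathbb E\|H^{\ell-1}\|_F^2.$$
All these times are nonnegative, and they may depend on $i$ and $j$. Restoring the indices and using (3), we get
$$\sum_i\mathbb E\|H_{ij}^\ell\|_F^2\le4d\,J^{1-\ell/(L+1)}\qquad(0\le\ell\le L).\tag{7}$$

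Let $O_j^0$ be the actual messages. For each $\ell\ge1$, generate $O_j^\ell=(o^\ell_{ij})_{i\le N}$ by a **fresh run** of this construction, with new paths drawn from their conditional law given $\mathcal G_{j-1}$. The auxiliary runs then reveal nothing further about the actual paths, given $W$ and the board.

Consequently, the law of $O_j^\ell$ given $W$ and all earlier batches is its law given $\mathcal G_{j-1}$, which is a product over the agents. Its score is $\Gamma_j^\ell=\sum_i\Gamma_{ij}^\ell$, with conditionally independent centered summands as in Step 2. This proves items 1 and 2.

**Step 4: Variances outside the spans.** Each of $H_{ij}^\ell$ and $\Gamma_{ij}^\ell$ is a conditional expectation of a centered Gaussian matrix whose real coordinates have variance at most $4L$, or a difference of two such expectations. Jensen's inequality, Lemma 9(1), and $N\le d$ imply
$$\mathbb E\max_i\|H_{ij}^\ell\|^2+\mathbb E\max_i\|\Gamma_{ij}^\ell\|^2+\mathbb E\max_i\big\|\mathbb E[S(H_{ij}^0)\mid\mathcal G_j]\big\|\le CLd.\tag{8}$$
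Define
$$V_j^\ell=\sum_i\mathbb E[S(H_{ij}^\ell)\mid\mathcal G_{j-1}],\qquad U_j=\sum_i\mathbb E[S(u_{ij}(1/2))\mid\mathcal G_j],\qquad U_0=0.$$

Let $\ell<L$, and let $Q$ project onto $(\mathcal K_j^{\ell+1})^\perp$. In the run that generated $O_j^{\ell+1}$, we have $Q\hat H_{ij}^\ell=-Q\Xi_{ij}^{\ell+1}/\sqrt\alpha$. The noise matrices of all agents together form a $d\times NJ$ Gaussian matrix. Hence (6), (7), and $NJ\le d$ give
$$\mathbb E\Big\|Q\sum_iS(H_{ij}^\ell)Q\Big\|\le Cd/\alpha+8d.$$
Apply Lemma 9(3) conditionally on $\mathcal G_{j-1}$, and use (8) and $L\le1/\alpha$. This yields
$$\mathbb E\|QV_j^\ell Q\|\le Cd\log(d)/\alpha.\tag{9}$$
For $\ell=L$ no projection is needed, since (7) gives $\mathbb E\|V_j^L\|\le d/\alpha$.

The $i$-th summand of $U_j$ depends only on $\mathcal G_{j-1}$ and $m_{ij}$. These summands are therefore independent given $\mathcal G_{j-1}$, and their conditional means sum to $V_j^0$. Lemma 9(3), (8), and (9) now give
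$$\mathbb E\|QU_jQ\|\le Cd\log(d)/\alpha\quad\text{when $Q$ projects onto }(\mathcal K_j^1)^\perp.\tag{10}$$

**Step 5: Conclusion.** Apply (4) at time $t_{\ell+1}$. For $\ell\ge1$, write $u^{o^\ell}(t_{\ell+1})=H^\ell+u(t_{\ell+1})$. Since $u$ is a martingale and $t_{\ell+1}\le1/2$, we obtain
$$\sum_i\mathbb E[S(\Gamma_{ij}^\ell)\mid\mathcal G_{j-1}]\preceq2V_j^\ell+2U_{j-1}.$$
For $\ell=0$, the same bound follows directly from (4).

The spans $\mathcal K_j^{\ell+1}$ and $\mathcal K_{j-1}^1$, when they exist, precede $O_j^\ell$. Thus (9) and (10) control the right side after compression by $Q_j^\ell$. Condition on $W$ and the earlier batches, which fixes $Q_j^\ell$, and apply Lemma 9(2) to the matrices $Q_j^\ell\Gamma_{ij}^\ell Q_j^\ell$. The inequality $S(QXQ)\preceq QS(X)Q$ and (8) give item 3. ∎

### C.2 Proof of Lemma 3

Put $x_t=W^te$, $y=MWP^\perp x_t$, and $F=\|y\|^2$. Let $\Lambda(W)$ be the density of $O$ given $W$. Its score is the sum of the scores of the batches in $O$.

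Fix the value of $O$, give $W$ the Haar law, and condition on $(P,WP)$. This fixes $M$. Choose an orthonormal basis $(v_a)$ of $\operatorname{ran}P^\perp$, and put $E_{ab}=v_av_b^*$.

For skew-Hermitian $E$, let $\partial_E$ be the derivative along $W\exp(sE)$ at $s=0$. Extend it complex-linearly in $E$, so that $\partial_EW=WE$ and $\partial_EW^*=-EW^*$. By Lemma 10(2), the expression
$$\sum_{a,b}\partial_{E_{ab}}\big(\Lambda\,y^*WE_{ba}x_t\big)$$
has conditional Haar mean zero. We expand it by the product rule, using
$$\sum_{a,b}E_{ab}XE_{ba}=\operatorname{tr}(P^\perp X)P^\perp.$$
After the common factor $\Lambda$ is removed, there are four contributions.

1. **The displayed factor $W$** contributes $(d-\operatorname{rank}P)F\ge dF/2$.
2. **The factor $x_t$** contributes $\sum_{j=1}^t\operatorname{tr}(P^\perp W^j)\,y^*WP^\perp x_{t-j}$. Its modulus is at most $\sum_{j=1}^t(|\operatorname{tr}W^j|+K)$.
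3. **The factor $y^*=e^*(W^*)^tP^\perp W^*M$** has $t+1$ derivative terms. Each has the form $-p^*E_{ab}XM$, with $\|p\|,\|X\|\le1$. After summation it becomes $-\operatorname{tr}(P^\perp XMW)\,p^*P^\perp x_t$, whose modulus is at most $K$.
4. **The factor $\Lambda$** contributes $\partial_E\log\Lambda$, evaluated at $E=P^\perp x_ty^*WP^\perp$.

To bound the last contribution, write $E=E_1+\mathrm iE_2$ with $E_1,E_2$ skew-Hermitian. Both are supported on $\operatorname{ran}P^\perp$ and have trace norm at most $\sqrt F$.

For every span $\mathcal K$ preceding the last batch, $\operatorname{ran}P$ contains $\mathcal K$ and $W^*\mathcal K$. Thus $\mathcal K$ is orthogonal to both $\operatorname{ran}P^\perp$ and $W\operatorname{ran}P^\perp$. It follows that $WE_a=Q_j^\ell WE_aQ_j^\ell$ for $a=1,2$ and every batch in $O$. Hence
$$|\partial_E\log\Lambda|\le2\sqrt{\rho dF}\sum_{j,\ell}\|Q_j^\ell\Gamma_j^\ell Q_j^\ell\|,$$
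where the sum has at most $2RL$ terms.

Integrating over the conditioning and the value of $O$, with the factor $\Lambda$, restores the true joint law. Lemmas 2 and 10(1) and the Cauchy–Schwarz inequality give
$$\frac d2\,\mathbb EF\le CdRL\log(d)\sqrt{\rho/\alpha}\,\sqrt{\mathbb EF}+CT(K+T).$$
Solving this quadratic inequality proves the lemma. ∎

### C.3 Proof of Theorem 4

By conditioning on its randomness, we may assume that the protocol is deterministic. We may also assume $4T^2N^2k\le d$, since otherwise the claim is trivial.

Take $L=\lceil T/R\rceil-1\ge1$, so that $RL\le T-1$. There are $RL$ spans in Lemma 2, each of dimension at most $NJ$. Query them in order, first forward and then backward. Let $P_\nu$ be the projection after $\nu$ spans, with $P_0=0$. All ranks are at most $K=2TNJ\le d/2$. The right side of Lemma 3 is therefore at most
$$\delta=CT\big(\log(d)\sqrt{\rho/\alpha}+\sqrt{NJ/d}\big).$$

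Consider the $\nu$-th span $\mathcal K$, and let $O$ end with the batch that defines it. Its forward query produces a projection $P'$ determined by $(O,P_{\nu-1})$. With $x_t=W^te$ and $1\le t\le T$, Lemma 3 gives
$$\|P'x_t\|_{L^2}\le\|P_{\nu-1}x_{t-1}\|_{L^2}+\delta.$$

For the backward query, $M=WP_\nu W^*$ projects onto $W\operatorname{ran}P'+\mathcal K$. It is thus determined by $(O,P',WP')$, and Lemma 3 gives
$$\|P_\nu x_t\|_{L^2}=\|MWx_t\|_{L^2}\le\|P'x_t\|_{L^2}+\delta.$$

Since $RL\le T-1$, induction yields $\|P_{RL}x_{T-1}\|_{L^2}\le2RL\delta$. Apply Lemma 3 once more, with all batches and with $M$ the projection onto the span of $z$. We obtain
$$\|z^*x_T\|_{L^2}\le(2RL+1)\delta\le2T\delta.$$
Finally, $1/\alpha=8L(NRk)^{1/(L+1)}\le8T(Nk)^{1/\lceil T/R\rceil}$ and $NJ\le TN^2k$. Squaring completes the proof. ∎

## Appendix D: Proofs for Section 4

### D.1 Proof of Theorem 5

**Step 1: The chain.** Let $T=T_1$ and $d=q/4$, and identify $\mathbb R^q$ with $\mathbb C^d\oplus\mathbb C^d$. Put $\nu=\kappa(1-\gamma)/16$ and $\bar\nu=\sqrt{1-\nu^2}$. For Haar $W$, define the unitary matrices
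$$F_W=\begin{bmatrix}\bar\nu I&-\nu W^*\\ \nu W&\bar\nu I\end{bmatrix},\qquad X=F_I^*F_W=\begin{bmatrix}\bar\nu^2I+\nu^2W&\nu\bar\nu(I-W^*)\\ \nu\bar\nu(W-I)&\bar\nu^2I+\nu^2W^*\end{bmatrix}.$$
They satisfy $\|X-I\|\le4\nu$. Consider the stationary Gaussian chain
$$s'=\sqrt{1-\sigma^2}\,X^*s+\sigma\xi,\qquad s,\xi\sim N(0,I_q)\text{ independent}.$$
Let $\phi(s)=s/\|s\|$, and let the reward be the sign of the first real coordinate of $s$.

Choose $\sigma\in(0,1)$ so that $\mathbb E[\phi(s)^\top\phi(\tilde s)]=\gamma$, where $\tilde s=\sqrt{1-\sigma^2}\,s+\sigma\xi$. Such a $\sigma$ exists by continuity and does not depend on $W$. Moreover,
$$1-\gamma=\tfrac12\mathbb E\|\phi(s)-\phi(\tilde s)\|^2\le2\,\mathbb E\frac{\|s-\tilde s\|^2}{\|s\|^2}\le6\sigma^2.\tag{11}$$
Rotation invariance gives
$$\Sigma=I/q,\qquad A=(I-\gamma^2X)/q,\qquad b=c_q(e,0)/\sqrt q,$$
where $\sqrt{2/\pi}\le c_q\le1$. In particular, $q\|A\|\le2(1-\gamma)+4\nu<\kappa(1-\gamma)/2$.

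To obtain a finite chain, partition the unit sphere into small cells of positive measure, each contained in one reward hemisphere. Replace each state by the cell containing its feature, and use a fixed point of that cell as the new feature. The resulting law of pairs has equal marginals and positive entries, so it defines a finite ergodic chain.

As the partition is refined, $\Sigma$, $A$, $b$, and $\theta_c$ converge to their Gaussian counterparts, uniformly in $W$. We fix a sufficiently fine partition, independent of $W$. Assumption 1 then holds with $w=1/(2q)$.

**Step 2: Simulation of the samples.** Write $(u,v)=F_Is$, which is again standard Gaussian. Given $s$, observing $s'$ is equivalent to observing $aWu$ and $aW^*v$ with independent standard Gaussian noise, where
$$a=\nu\sqrt{1-\sigma^2}/\sigma.$$
By (11), $a^2\le\kappa^2(1-\gamma)$. Set
$$\rho=C\kappa^2(1-\gamma)(n+q)/q.\tag{12}$$

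An agent in model (2) draws $n$ states itself and collects their components into $d\times n$ matrices $U,V$. With a fresh Gaussian matrix $Z'$, it forms $Y_\pm=(Y_i\pm Z')/\sqrt2$. These are independent noisy observations of $\sqrt{\rho d/2}\,W$, given $W$.

Put $E=aU/\sqrt{\rho d/2}$. If $\|E\|\le1$ and $Z''$ is another fresh Gaussian matrix, then
$$Y_+E+Z''(I-E^*E)^{1/2}$$
has the law of $aWU$ plus standard Gaussian noise. The same construction with $Y_-^*$ and $V$ gives the other component.

By Lemma 9(1), the norm conditions hold for all agents with probability at least $1-2Ne^{-d}$, provided the constant in (12) is large enough. The agents can therefore run the TD protocol in model (2), up to this total variation error, with messages of $4kd$ bits.

**Step 3: The solution.** Put $g=\gamma^2$ and $\vartheta=(1-g)(I-gX)^{-1}(e,0)$. Then $\|\vartheta\|\le1$, and the TD solution of the Gaussian chain is $c_q\sqrt q\,\vartheta/(1-g)$.

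The blocks of $X$ commute. Thus the first block of $\vartheta$ is $f(W)e$, where, for $|\omega|=1$,
$$f(\omega)=\frac{(1-g)\big(1-g+g\nu^2(1-\omega^{-1})\big)}{(1-g)^2+g\nu^2(2-\omega-\omega^{-1})}.$$
We have $|f|\le1$, because $X$ is unitary also when $W$ is the scalar $\omega$.

Define $\beta\in(0,1)$ by
$$\frac{1-\beta}{\sqrt\beta}=\frac{1-g}{\gamma\nu}\in\Big[\frac{32}\kappa,\frac{48}\kappa\Big].$$
Then $\log(1/\beta)\le48/\kappa$ and $1-\beta\ge16/\kappa$. Expanding the Poisson kernel gives
$$f(\omega)=\Big(1+\frac{g\nu^2}{1-g}(1-\omega^{-1})\Big)\frac{1-\beta}{1+\beta}\sum_{t\in\mathbb Z}\beta^{|t|}\omega^t.$$
The $T$-th Fourier coefficient therefore satisfies
$$f_T\ge\frac{1-\beta}2\beta^T\ge\frac{8\sqrt\varepsilon}\kappa\ge8\varepsilon.$$

The variables $e^*W^je$ are orthogonal in $L^2$, since the Haar law is invariant under scalar phases. Lemma 10(1) and Parseval's identity give
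$$\mathbb E\big|(W^Te)^*f(W)e-f_T\big|^2\le2/d.\tag{13}$$

**Step 4: Conclusion.** Let $z$ be the first block of $(1-g)\hat\theta/(c_q\sqrt q)$, projected onto the unit ball. Whenever the TD protocol succeeds, $\|z-f(W)e\|\le6\varepsilon$, including the discretization error.

By (13), $(W^Te)^*f(W)e$ is within $\varepsilon$ of $f_T$ except with probability $2/(d\varepsilon^2)$. Hence $|z^*W^Te|\ge\varepsilon$ with probability at least
$$\frac23-\frac2{d\varepsilon^2}-2Ne^{-d}\ge\frac12.$$
Theorem 4 now implies
$$\frac{\varepsilon^2}2\le CT^5\Big(\rho\,(Nk)^{1/\lceil T/R\rceil}\log^2q+\frac{N^2k}q\Big).$$
By the hypothesis on $q$, the second term contributes at most $\varepsilon^2/4$. Substituting (12) proves the theorem. ∎

### D.2 Proof of Theorem 6

**Step 1: A variance estimate.** Suppose $x_{t+1}=M_tx_t+\xi_t$, where all products of consecutive deterministic matrices $M_t$ have norm at most $3$. Suppose also that the $\xi_t$ are martingale differences with conditional second moments at most $v(\|x_t\|^2+B^2)$.

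For fixed $x_0$, the numbers $p_t=\mathbb E\|x_t\|^2+B^2$ satisfy $p_t\le9p_0+9v\sum_{s<t}p_s$. Thus $p_t\le9p_0(1+9v)^t$, and
$$\mathbb E\|x_t-\mathbb Ex_t\|^2\le9v\sum_{s<t}p_s\le9\big((1+9v)^t-1\big)(\|x_0\|^2+B^2).\tag{14}$$

**Step 2: The mean iteration.** Let $\mu=(1-\gamma)w$. Two noiseless steps multiply $\theta-\theta_c$ by $M=I-\eta A+\eta^2A^2$. For any $x$, put $y=(I-\eta A)x$. By (1) and $\|\eta A\|\le1/2$,
$$\|Mx\|^2=\|x\|^2-2\eta y^\top Ay-\|\eta Ax\|^2+\|\eta^2A^2x\|^2\le\Big(1-\frac1{4\kappa}\Big)\|x\|^2.$$
The bias after $T_2$ steps is therefore at most $\varepsilon B/4$.

This contraction and $\|\eta A\|\le1/2$ also show that any sequence of consecutive noiseless steps acts on $(\theta-\theta_c,\psi-\theta_c)$ with norm at most $3$.

**Step 3: The noise.** By (1) and $\|\theta_c\|\le B$,
$$\eta^2\,\mathbb E\|\hat g(\theta)-(A\theta-b)\|^2\le\frac{\|\theta\|^2+B^2}{m\mu}\le\frac3{m\mu}\big(\|\theta-\theta_c\|^2+B^2\big).$$
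Hence (14) applies to each local run with $v=3/(m\mu)$. Choose
$$\delta=c\,\varepsilon^2/T_2,\qquad m=\big\lceil54LN^{-1/L}/(\delta\mu)\big\rceil.$$
Since $(1+N)^{1/L}-1\ge N^{1/L}/(2L)$, we have $9v\le\delta((1+N)^{1/L}-1)$. Convexity then gives
$$(1+9v)^L-1\le\delta N.$$

Given the common starting point of a round, the local runs are independent and unbiased. Round each coordinate without bias to a grid of spacing $B\sqrt{\delta/q}$. The averaged iterate then follows a recursion of the form in Step 1, with noise parameter $10\delta$ per round.

Apply (14) again over at most $T_2$ rounds. For small enough $c$, the final variance is at most $\varepsilon^2B^2/16$. The mean-squared error is thus at most $\varepsilon^2B^2/8$, and the error exceeds $\varepsilon B$ with probability at most $1/8$.

**Step 4: Bits and samples.** Every local pair has second moment at most $CNB^2$, and at most $NT_2$ pairs are published. With probability at least $7/8$, all of them have norm at most $CN\sqrt{T_2}\,B$. Clipping at this radius adds at most $1/8$ to the failure probability. It also bounds the message length by $Cq\log(Nq\kappa/\varepsilon)$ bits.

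The algorithm uses $\lceil T_2/L\rceil\le R$ rounds and $n=T_2m$ samples per agent. Since $L\le T_2$, this gives the stated bound. ∎

### D.3 Proof of Corollary 7

Let $\mu=(1-\gamma)w$, so that $1/\mu=2qN^2$. Theorem 6 with one agent gives $n_0\le N^{o(1)}/\mu$.

Conversely, project the output of a centralized estimator onto the ball of radius $B$ and round it to accuracy $\varepsilon B$. This gives a $2\varepsilon$-accurate protocol with one agent, one round, and at most $kq$ bits. Theorem 5 then shows that $n_0\ge N^{-o(1)}/\mu$.

Theorem 6 now gives the lower bound on $n_0/n_R$. For $R<T_1$, Theorem 5 gives the upper bound, because its additive term $q$ is negligible compared with $N^{-1/2-o(1)}/\mu$. For $R\ge T_1$, the upper bound follows from $Nn_R\ge n_0$, since a centralized estimator can simulate all the agents. ∎
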